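\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Error Tracing: A Short Proof of Multi-Round Refinement for Noisy Partial Label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In noisy partial label learning, every sample carries a set of candidate labels that may miss the correct one. Lian et al.\ showed that repeatedly correcting these sets and retraining, as in their method IRNet, removes almost all noise and approaches the Bayes optimal classifier. We give a short proof of this theorem. By the pigeonhole principle, a failure at a confident sample requires a noisy sample of distinctly higher confidence in the training data. Hence no round can be the first to fail. The proof keeps the algorithm and the error bounds, needs fewer hypotheses, and halves the stated number of rounds. The same argument shows that with a small fixed threshold, the number of rounds need only be logarithmic in the inverse of the target error.
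\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}
\IEEEPARstart{P}{artial} label learning (PLL) trains a classifier from samples that come with several candidate labels instead of a single label \cite{cour}. Classical PLL takes for granted that one candidate is correct. In noisy PLL, all candidates may be wrong.

Lian et al.\ \cite{irnet} treat this problem with IRNet, which alternates between training a classifier and using it to repair the candidate sets. Their main theorem concerns a learner whose error is controlled by two constants $\alpha$ and $\epsilon$, and data whose confidence has a density between $c_*$ and $c^*=lc_*$. It states that if refinement starts from a pure level set with boundary $m_0$, then after
\begin{equation}
\label{eq:old}
R>\frac{6\alpha l}{\epsilon}\log\frac{1-\epsilon}{1-m_0}
\end{equation}
rounds, both the noise level and the disagreement with the Bayes optimal classifier are below $c^*\epsilon$.

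Their proof, like its predecessors \cite{plc,pop}, follows a growing region on which the classifier is correct. Most of the work goes into certifying this region again after every round. We instead take a single failure and ask where it came from. Our contributions are the following:
\begin{itemize}
\item We prove the theorem with one pigeonhole step and a minimal counterexample. No earlier result is invoked.
\item The proof covers every schedule allowed in \cite{irnet} and needs no condition on the initial noise level. It also replaces the constant $6$ in Eq.~\ref{eq:old} by $3$.
\item As a by-product, we show that a small fixed threshold reduces the dependence of $R$ on $\epsilon$ from $1/\epsilon$ to $\log(1/\epsilon)$.
\end{itemize}

Section~\ref{sec:related} reviews earlier analyses. Section~\ref{sec:method} gives the setting and the complete proof. Section~\ref{sec:discussion} compares it with the original and treats fixed thresholds, and Section~\ref{sec:conclusion} concludes.

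\section{Related Works}
\label{sec:related}

\subsection{Partial Label Learning}
Cour et al.\ \cite{cour} gave early guarantees for PLL under a bound on label ambiguity. Xu et al.\ \cite{pop} studied instance-dependent candidates and removed false ones progressively. They showed that each round enlarges a pure level set, and iterated this statement. Both works require the correct label to be a candidate from the start.

\subsection{Noisy Partial Label Learning}
Lian et al.\ \cite{irnet} adapted the arguments of \cite{plc,pop} to candidate sets that may miss the correct label. Theirs is the only earlier proof of the present theorem that we know of. Later analyses address other questions. Xu et al.\ \cite{alim} interpreted a reweighting of non-candidate labels through expectation-maximization. Peng et al.\ \cite{peng} bounded the generalization error by the noise rate and the average number of candidates.

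\subsection{Learning from Noisy Labels}
Zheng et al.\ \cite{lrt} bounded the error of a single correction step. Zhang et al.\ \cite{plc} obtained a multi-round guarantee and introduced the framework used here: level set consistency, a bounded margin density, and pure level sets. The distribution calibration analysis in \cite{ddc} follows the same plan.

Two ingredients of our proof come from this line of work \cite{plc,pop,irnet}. One is the use of the density bounds to compare a band of confidences with a level set. The other is the standard fact that an accurate estimate of the posterior preserves a large margin. We combine them in contrapositive form at a single sample, and this is what shortens the argument.

\section{Methodology}
\label{sec:method}
We fix the notation, explain the idea, recall the algorithm, and then state and prove the results.

\subsection{Problem Definition}
As in the analysis of \cite{irnet}, we work at the population level. Samples $x\in\mathcal{X}$ follow a distribution $P$, labels lie in $\mathcal{Y}=\{1,\dots,C\}$, and $p_j(x)$ is the posterior probability of label $j$. All maps are measurable, and ties are broken by a fixed rule. The Bayes optimal classifier is $h^*(x)=y^x=\arg\max_j p_j(x)$. The \emph{confidence} and its \emph{level sets} are
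\[
u(x)=p_{y^x}(x)-\max_{j\neq y^x}p_j(x),\quad L(m)=\{x:u(x)\geq m\}.
\]
A candidate map $S$ assigns a nonempty set $S(x)\subseteq\mathcal{Y}$ to each sample. We call $x$ \emph{noisy for $S$} if $y^x\notin S(x)$. Training on $S$ produces a classifier $f$ with estimated probabilities $f_j(x)$. The initial candidate map is $S_0$.

\subsection{Observation and Motivation}
The assumptions below allow a classifier to fail at a confident sample $x$ only if a sizeable fraction of the more confident samples are noisy. Those samples cannot all have confidence just above $u(x)$, because a narrow band holds too little mass. One of them is therefore distinctly more confident than $x$. Being noisy, it is in turn a failure of the preceding round. Tracing failures backward in this way leads into the initial clean region, which is impossible.

\subsection{Iterative Refinement}
Given $S$, a classifier $f$ and a threshold $\tau\geq0$, the \emph{correction} of \cite{irnet} tests at each $x$ whether
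\begin{equation}
\label{eq:test}
\max_{j\notin S(x)}f_j(x)-\max_{j\in S(x)}f_j(x)\geq\tau.
\end{equation}
If so, the highest-scoring non-candidate replaces the lowest-scoring candidate. Otherwise, or if $S(x)=\mathcal{Y}$, nothing changes. The size of $S(x)$ is preserved.

Let $f^r$ be the classifier trained on $S_r$. Round $r\geq1$ obtains $S_r$ by correcting $S_{r-1}$ with $f^{r-1}$ and a threshold $\tau_r$.

\subsection{Theoretical Analysis}
The definition and the two assumptions are those of \cite{irnet}. The assumptions are in force throughout.

\begin{definition}[Pure level set]
$L(m)$ is pure for $(f,S)$ if, for every $x\in L(m)$, the label $y^x$ belongs to $S(x)$ and equals $\arg\max_j f_j(x)$.
\end{definition}

\begin{assumption}[Level set consistency]
\label{as:1}
There are $\alpha>0$ and $0<\epsilon<1$ with the following property. If $|S(x)|=|S_0(x)|$ for all $x$ and $f$ is trained on $S$, then for all $x$ and $j$,
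\[
|f_j(x)-p_j(x)|<\alpha P_z\big(y^z\notin S(z)\mid u(z)\geq u(x)\big)+\frac{\epsilon}{6}.
\]
\end{assumption}

\begin{assumption}[Bounded density]
\label{as:2}
The confidence has a density $d$ on $[0,1]$ with $0<c_*<d<c^*$. We write $l=c^*/c_*$.
\end{assumption}

We discard the null set $\{u=1\}$, where the conditional probability in Assumption~\ref{as:1} is undefined. We also put
\[
\kappa=\frac{\epsilon}{3\alpha l}.
\]

\begin{theorem}[Error tracing]
\label{th:trace}
Let $S$ and $f$ be as in Assumption~\ref{as:1}, and let $S'$ be the correction of $S$ with $f$ and threshold $\tau\geq0$. Suppose that $x$ is noisy for $S'$ or that $\arg\max_jf_j(x)\neq y^x$. If $s>0$ and
\begin{equation}
\label{eq:confident}
u(x)\geq\tau+\epsilon/3+2\alpha ls,
\end{equation}
then $s<1$, and some sample $z$ that is noisy for $S$ satisfies
\begin{equation}
\label{eq:trace}
1-u(z)<(1-s)(1-u(x)).
\end{equation}
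\end{theorem}

\begin{theorem}[Multi-round refinement]
\label{th:main}
Let $m_0,\dots,m_R\in[\epsilon,1)$ satisfy
\begin{equation}
\label{eq:step}
(1-\kappa)(1-m_r)\leq1-m_{r-1},\qquad 1\leq r\leq R.
\end{equation}
Suppose that no sample of $L(m_0)$ is noisy for $S_0$, and run $R$ rounds with $\tau_r=m_r-\epsilon$. Then $L(m_R)$ is pure for $(f^R,S_R)$. If $m_R=\epsilon$, then
\begin{equation}
\label{eq:final}
\begin{gathered}
P\big(y^x\notin S_R(x)\big)<c^*\epsilon,\\
P\big(\arg\max\nolimits_jf^R_j(x)=h^*(x)\big)>1-c^*\epsilon.
\end{gathered}
\end{equation}
Given $m_0$, such boundaries with $m_R=\epsilon$ exist for every integer
\begin{equation}
\label{eq:new}
R\geq\frac{3\alpha l}{\epsilon}\log\frac{1-\epsilon}{1-m_0}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:trace}]
Some $j\neq y^x$ has $f_{y^x}(x)-f_j(x)\leq\tau$. Otherwise $f$ would predict $y^x$, and the correction would insert $y^x$ if it were absent and change nothing if it were present. Put $t=u(x)$. Since $p_{y^x}(x)-p_j(x)\geq t$, one of these two probabilities is estimated with error at least
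\[
(t-\tau)/2\geq\alpha ls+\epsilon/6.
\]
By Assumption~\ref{as:1}, more than a fraction $ls$ of $L(t)$ is noisy for $S$. Hence $s<1$, and these noisy samples have mass greater than
\[
ls\cdot c_*(1-t)=c^*s(1-t).
\]
The band $t\leq u\leq t+s(1-t)$ has mass at most $c^*s(1-t)$. So one of the noisy samples lies above the band, which is Eq.~\ref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use Theorem~\ref{th:trace} with $s=\kappa$, for which Eq.~\ref{eq:confident} reads $u(x)\geq\tau+\epsilon$. Suppose that some $L(m_r)$ contains a sample that is noisy for $S_r$, and take the least such $r$. Then $r\geq1$, and Theorem~\ref{th:trace} gives a sample $z$ that is noisy for $S_{r-1}$ with
\[
1-u(z)<(1-\kappa)(1-m_r)\leq1-m_{r-1}.
\]
This contradicts the choice of $r$. So no sample of $L(m_R)$ is noisy for $S_R$. Nor does $f^R$ misclassify any $x\in L(m_R)$, since Theorem~\ref{th:trace} with $S=S_R$ and $\tau=0$ would give a noisy $z$ with $u(z)>u(x)$. Thus $L(m_R)$ is pure, and Eq.~\ref{eq:final} follows from $P(u<\epsilon)<c^*\epsilon$.

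Finally, the boundaries $m_r=\max\{\epsilon,\,1-e^{\kappa r}(1-m_0)\}$ satisfy Eq.~\ref{eq:step} because $1-\kappa\leq e^{-\kappa}$, and Eq.~\ref{eq:new} gives $m_R=\epsilon$.
\end{proof}

The proof never asks which candidate is removed. It therefore also covers correction by insertion alone, which \cite{irnet} prefers in practice, provided that Assumption~\ref{as:1} holds for the enlarged sets. Like the analysis in \cite{irnet}, it does not model data augmentation.

\section{Discussion}
\label{sec:discussion}

\textbf{(1) The Original Statement.} Theorem~2 of \cite{irnet} assumes that $L(m_0)$ is pure for $(f^0,S_0)$ and that $\max(2\alpha\eta+\epsilon/3,\epsilon)<m_0<1$, where $\eta$ is the initial noise level. It uses the thresholds $m_r-\epsilon$, ends at $m_R=\epsilon$, and takes steps in the range
\begin{equation}
\label{eq:window}
1+\frac{\kappa}{2}\leq\frac{1-m_r}{1-m_{r-1}}\leq1+\kappa.
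\end{equation}
Its conclusion is Eq.~\ref{eq:final}. Since $1-\kappa\leq1/(1+\kappa)$, the upper bound in Eq.~\ref{eq:window} implies Eq.~\ref{eq:step}, so Theorem~\ref{th:main} covers every such run. The case $R=1$ of Theorem~\ref{th:main} gives the one-round theorem of \cite{irnet}.

Eq.~\ref{eq:new} halves the count in Eq.~\ref{eq:old} by allowing longer steps. To obtain Eq.~\ref{eq:old} with the original steps, take
\[
m_r=\max\{\epsilon,\,1-(1+\kappa)^r(1-m_0)\}.
\]
For $\kappa\leq1$ we have $\log(1+\kappa)\geq\kappa/2$, so Eq.~\ref{eq:old} gives $m_R=\epsilon$. For $\kappa>1$, Eq.~\ref{eq:step} always holds, so the last boundary may simply be set to $\epsilon$.

\textbf{(2) What Is Simplified.} The proof in \cite{irnet} estimates the error separately on the old level set and on the newly added band. The second estimate takes an eight-step chain of identities and inequalities. The whole argument is then repeated for the retrained classifier to restore purity. In Theorem~\ref{th:trace}, the band starts at the failing sample and has width proportional to $1-t$. The two masses can then be compared directly, and there is no old region to separate from a new one. Nothing about the classifier is carried from one round to the next.

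Two problematic steps also disappear. First, \cite{irnet} derives a sufficient number of rounds with denominator $\log(1+\kappa/2)$ and then replaces this denominator by the larger $\kappa/2$, which does not preserve sufficiency. The schedules above justify the count. Second, it equates the initial noise rate on every level set with $\eta$, which does not follow from its hypotheses. Our proof does not use $\eta$.

\textbf{(3) Role of the Threshold.} The implementation of IRNet keeps its threshold fixed, whereas the analysis lowers it gradually. Theorem~\ref{th:trace} involves no schedule, so it applies to fixed thresholds too. The following result is not needed for Theorem~\ref{th:main}.

\begin{theorem}[Fixed-threshold refinement]
Let $\epsilon\leq m_0<1$, and suppose that no sample of $L(m_0)$ is noisy for $S_0$. If every round uses a threshold $\tau\in[0,\epsilon/3]$, then Eq.~\ref{eq:final} holds for every integer
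\[
R\geq(1+6\alpha l)\log\frac{3}{\epsilon(1-m_0)}.
\]
\end{theorem}

\begin{proof}
Put $a=1/(2\alpha l)$, $b=2\epsilon/3$ and $w(t)=(t-b)/(1-t)$. The function $w$ is increasing on $[\epsilon,1)$. Let $x$ be noisy for $S_r$ with $r\geq1$ and $t=u(x)\geq\epsilon$. Theorem~\ref{th:trace} with $s=a(t-b)$ gives a sample that is noisy for $S_{r-1}$ and has confidence $t'>t+a(t-b)(1-t)$. As $0<s<1$,
\[
\frac{w(t')}{w(t)}>\frac{1+a(1-t)}{1-a(t-b)}\geq1+a(1-b)\geq1+\frac{1}{6\alpha l}.
\]
The last quantity is at least $e^{1/(1+6\alpha l)}$. If some sample of $L(\epsilon)$ were noisy for $S_R$, then $R$ such steps would give a sample $z$ that is noisy for $S_0$ with
\[
w(u(z))>\frac{\epsilon}{3}\,e^{R/(1+6\alpha l)}\geq\frac{1}{1-m_0}>w(m_0).
\]
Then $z\in L(m_0)$, a contradiction. So no sample of $L(\epsilon)$ is noisy for $S_R$, and Eq.~\ref{eq:final} follows as in the proof of Theorem~\ref{th:main}.
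\end{proof}

\section{Conclusions}
\label{sec:conclusion}
The guarantee for IRNet follows from one fact: a failure at a confident sample requires a distinctly more confident noisy sample in the training data. This fact gives the original error bounds in fewer rounds and extends to fixed thresholds. Like the original theorem, our results concern the population and take level set consistency as given. Finite-sample versions, and a verification of that assumption for specific learners, are left for future work.

\end{document}
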